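# A Short Stability Analysis of Biased Stochastic Gradient Methods for Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax problems are often solved with biased gradient estimates, such as finite differences or clipped gradients. The main theorem of Zeng, Lei and Ying (2026) bounds the stability of these methods in terms of two convex-concave surrogate losses. We give a much shorter proof, consisting of Young's inequality and one geometric sum. It needs a weaker step size condition and gives smaller constants. We also show that the theorem requires a correction. The original proof treats the joint gradient field of the two surrogates as monotone, and without this property the printed bound can fail by an arbitrarily large factor. Our argument gives the full printed bound whenever the field is monotone, in particular when the surrogates coincide. For other pairs it gives the same bound with one additional term.

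## 1 Introduction

In minimax learning, one group of parameters is trained to decrease a loss while a second group is trained to increase it. Adversarial training, generative adversarial networks and AUC maximization all have this form.

The basic algorithm is stochastic gradient descent ascent (SGDA). Two common variants use biased gradient estimates.

**Zeroth-order SGDA** replaces gradients with finite differences in random directions.

**Clipped-SGDA** shortens every stochastic gradient whose norm exceeds a threshold.

Zeng, Lei and Ying [13] study the generalization of these methods through algorithmic stability. Their applications all rest on one result, [13, Theorem 2]. Under three Lipschitz-type conditions with constants $A,B,\bar A,\bar B,\widetilde G$, it asserts that $T$ steps of size $\eta$ on $n$ examples are argument-stable with parameter

$$
\epsilon_0=2\eta\sqrt{BT}+4\Big(\sqrt{\bar B}+\frac{\widetilde G}{n}\Big)\eta T, \tag{1.1}
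$$

provided that

$$
A\eta^2+2\sqrt{\bar A}\,\eta\le 1/T. \tag{1.2}
$$

The three conditions and the definition of stability all concern mean squares. The proof in [13] nevertheless passes to square roots and then has to solve a nonlinear recursion. This suggests a question:

*Can the bound be obtained from a linear recursion for the mean squared distance?*

It can, once a missing hypothesis is supplied. We make three contributions.

- We prove the stability bound in a few lines (Theorem 2, proved in Appendix A.1). The proof uses no result of [13]. It yields (1.1) under (1.2) in every case where the monotonicity step of the original proof is valid.
- We show that the printed statement, which allows any two convex-concave surrogates, is false (Proposition 3). It therefore cannot be proved in that generality. Theorem 2 covers all pairs through an explicit term that measures the failure of monotonicity.
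- We bound this term for Zeroth-order SGDA, the one application in [13] that uses two different surrogates (Theorem 4).

## 2 Related Work

**Stability and Generalization.** Stability bounds of the kind studied here go back to Bousquet and Elisseeff [4] and, for stochastic gradient descent, to Hardt, Recht and Singer [6]. Bassily et al. [3] expand the squared distance between two runs, discard a term by monotonicity, and solve the resulting nonlinear recursion with a running maximum. The proof in [13] has the same shape, and we keep its opening expansion. Lei and Ying [10] introduced on-average model stability. They also tuned Young's inequality so that the mean squared distance grows by a factor $1+1/T$ per step, and we borrow this device from them. The stability of unbiased SGDA is studied in [5, 9].

**Biased Stochastic Gradient Methods for Minimax Problems.** Bounding a cross term by the squared bias is routine in convergence analysis [1, 7]. Zeng and Lei [12] introduced surrogate losses and Lipschitz-type conditions on the bias to study stability in minimization. The closest work to ours is the minimax extension [13], which contains the only earlier argument for (1.1) that we know of. Our tools are standard. The simplification comes from applying the device of [10] to both the bias and the replaced example, before averaging over datasets and indices.

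## 3 Problem Formulation

Let $\mathcal W,\mathcal V\subseteq\mathbb R^d$ be closed convex sets containing $0$. Write $x=(w,v)\in\mathcal X=\mathcal W\times\mathcal V$, and let $\|\cdot\|$ be the Euclidean norm. The learning problem is

$$
\min_{w\in\mathcal W}\max_{v\in\mathcal V}\ \mathbb E_{z\sim\mathbb P}[f(w,v;z)].
$$

A function of $(w,v)$ is *convex-concave* if it is convex in $w$ and concave in $v$.

Let $S=(z_1,\dots,z_n)$ and $S'=(z_1',\dots,z_n')$ be independent samples from $\mathbb P^n$. The dataset $S^{(i)}=(z^{(i)}_1,\dots,z^{(i)}_n)$ is $S$ with $z_i$ replaced by $z_i'$. For random variables $Y^1,\dots,Y^n$, write

$$
\overline{\mathbb E}\,Y=\frac1n\sum_{i=1}^n\mathbb E[Y^i],
$$

where $\mathbb E$ is taken over the data and the algorithm.

**Definition 1 (Algorithmic Stability).** A randomized output $x(S)$ is *$\epsilon$-argument-stable in expectation* if

$$
\frac1n\sum_{i=1}^n\mathbb E\|x(S)-x(S^{(i)})\|^2\le\epsilon^2.
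$$

The runs on $S$ and $S^{(i)}$ share their internal randomness.

## 4 Stability of Biased SGDA

### 4.1 Surrogate Losses and Monotonicity

Following [13], the bias is measured against two differentiable surrogate losses $\tilde f_1,\tilde f_2$, one for each player. Define their joint field and its *monotonicity defect* by

$$
M(x;z)=\begin{pmatrix}\nabla_w\tilde f_1(x;z)\\-\nabla_v\tilde f_2(x;z)\end{pmatrix},
\qquad
\delta=\sup_{x,x'\in\mathcal X,\ z}\ \langle x'-x,\,M(x;z)-M(x';z)\rangle .
$$

Then $\delta\in[0,\infty]$, and $\delta=0$ exactly when every $M(\cdot\,;z)$ is monotone. Monotonicity up to an error is a known notion; see, for example, [2]. The following lemma is the classical argument for saddle functions [11], run with two functions in place of one.

**Lemma 1.** *Suppose that, for every $z$, both surrogates are convex-concave and $\tilde f_1(\cdot\,;z)-\tilde f_2(\cdot\,;z)$ takes values in an interval of length $\omega$. Then $\delta\le2\omega$. In particular, $\delta=0$ when the two convex-concave surrogates coincide.*

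### 4.2 Biased-SGDA: Convex-Concave Case

Let $g_w,g_v$ be the gradient estimators of the two players. They may use fresh auxiliary randomness at each step. We absorb the sign of the ascent step by writing $g=(g_w,-g_v)$.

**Definition 2 (Biased-SGDA).** Start from $x_1=0$. At step $t$, draw an independent uniform index $i_t\in\{1,\dots,n\}$ and set

$$
x_{t+1}=\operatorname{Proj}_{\mathcal X}\big(x_t-\eta\,g(x_t;z_{i_t})\big).
$$

Let $x_t^{(i)}$ be the run on $S^{(i)}$. Let $\mathbb E_t$ denote expectation conditional on $S$, $S'$ and the current iterates of all runs. The bias is

$$
b_t=\mathbb E_t[g(x_t;z_{i_t})]-\frac1n\sum_{j=1}^nM(x_t;z_j),
$$

and $b_t^{(i)}$ is the same quantity for the run on $S^{(i)}$. The analysis involves four differences between the two runs:

$$
\begin{aligned}
D_t^i&=x_t-x_t^{(i)}, & H_t^i&=g(x_t;z_{i_t})-g(x_t^{(i)};z_{i_t}^{(i)}),\\
\beta_t^i&=b_t-b_t^{(i)}, & Q_t^i&=M(x_t;z_i)-M(x_t^{(i)};z_i').
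\end{aligned}
$$

Put $\Delta_t=\overline{\mathbb E}\|D_t\|^2$. In this notation, conditions (4.6)–(4.8) of [13] ask for nonnegative constants such that, for all $t\le T$,

$$
\overline{\mathbb E}\|H_t\|^2\le A\Delta_t+B,\qquad
\overline{\mathbb E}\|\beta_t\|^2\le\bar A\Delta_t+\bar B,\qquad
\overline{\mathbb E}\|Q_t\|^2\le\widetilde G^2. \tag{4.1}
$$

**Theorem 2.** *Assume (4.1) and*

$$
A\eta^2+2\bar A\eta^2T\le1/T. \tag{4.2}
$$

*Then each of $x_1,\dots,x_{T+1}$, and each fixed convex combination of them, is $\epsilon$-argument-stable in expectation, where*

$$
\epsilon^2=4B\eta^2T+8\Big(\bar B+\frac{\widetilde G^2}{n^2}\Big)\eta^2T^2+8\delta\eta T. \tag{4.3}
$$

*Condition (1.2) implies (4.2), and $\epsilon\le\epsilon_0$ when $\delta=0$.*

**Remark 1 (Comparison).** Both proofs begin by expanding a squared distance. They differ after that point.

| Step | Proof in [13] | Proof of Theorem 2 |
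|---|---|---|
| Each cross term | Cauchy–Schwarz in $\mathbb R^{2d}$, then over $i$, then in expectation | Young's inequality, once |
| Conditions on $\beta_t$ and $Q_t$ | Used under square roots | Used as stated |
| Recursion | Involves $\Delta_t$ and $\sqrt{\Delta_t}$ | Linear in $\Delta_t$ |
| Solution | Unrolling, a running maximum, geometric sums, a quadratic inequality | One geometric sum |

Theorem 2 of [13] assumes that each surrogate is convex-concave, but does not assume $\delta=0$. Its proof applies the monotonicity lemma for a single function to the field $M$, which is built from two. The next result shows that the statement itself fails, even with larger constants.

**Proposition 3.** *For every $C>0$ there is an instance with compact domains, smooth convex-concave surrogates and zero bias that satisfies (4.1) and (1.2), but in which none of $x_T$, $x_{T+1}$ and $\frac1T\sum_{t=1}^Tx_t$ is $C\epsilon_0$-argument-stable in expectation. The surrogates can be chosen affine in each variable. They can also be chosen as the two smoothings (5.1) of one convex-concave loss.*

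**Remark 2 (Scope).** We use $\delta$ only to bound the inner product of $D_t^i$ with the sum over $j\ne i$ in (A.1) below. This is the same inner product that [13] takes to be nonnegative. Whenever that step is valid along the two runs, our proof gives (4.3) with $\delta$ replaced by $0$, and hence gives (1.1).

## 5 Applications

### 5.1 SGDA and Clipped-SGDA

For both methods, [13] verifies (4.1) with $\tilde f_1=\tilde f_2=f$. Lemma 1 then gives $\delta=0$. Our Theorem 2 can therefore replace the general bound in the proofs of [13, Theorems 3 and 8], and those statements need no change.

### 5.2 Zeroth-order SGDA

Let $d\ge2$, and let $u_1,\dots,u_K$ be independent and uniform on the unit sphere of $\mathbb R^d$. For a function $\phi$ and a radius $\rho>0$, put

$$
\mathcal D_\rho\phi=\frac{d}{2\rho K}\sum_{l=1}^K\big(\phi(\rho u_l)-\phi(-\rho u_l)\big)u_l .
$$

The method uses $g_w=\mathcal D_{\mu_1}f(w+\cdot\,,v;z)$ and $g_v=\mathcal D_{\mu_2}f(w,v+\cdot\,;z)$, with fresh directions at each step. With $\xi$ uniform on the closed unit ball $\mathbb B$, the surrogates of [13] are

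$$
\tilde f_1(x;z)=\mathbb E_\xi f(w+\mu_1\xi,v;z),\qquad
\tilde f_2(x;z)=\mathbb E_\xi f(w,v+\mu_2\xi;z). \tag{5.1}
$$

**Assumption 1.** On an open convex set containing $(\mathcal W+\mu_1\mathbb B)\times(\mathcal V+\mu_2\mathbb B)$, every $f(\cdot\,;z)$ is convex-concave and has an $L$-Lipschitz gradient. On the same set,

$$
\frac1n\sum_{j=1}^n\|\nabla_wf(x;z_j)\|^2\le G_S^2,\qquad
\frac1n\sum_{j=1}^n\|\nabla_vf(x;z_j)\|^2\le G_S^2,
$$

where $G^2:=\mathbb E[G_S^2]<\infty$.

**Theorem 4 (Stability of Zeroth-order SGDA).** *Let Assumption 1 hold. Put $\gamma=1+2d/K$ and $\mu^2=\mu_1^2+\mu_2^2$. If $2\gamma L^2\eta^2\le1/T$, then Zeroth-order SGDA is $\epsilon$-argument-stable in expectation with*

$$
\epsilon^2=\frac{32\gamma G^2\eta^2T}{n}+\frac{64G^2\eta^2T^2}{n^2}+8L\mu^2\eta T .
$$

**Remark 3 (Parameter choices).** Take $K\asymp d$, $T\asymp n$ and $\eta\asymp1/(L\sqrt T)$, where $\asymp$ and $\lesssim$ hide universal constants. Then $\epsilon\lesssim G/(L\sqrt n)$, the rate of SGDA, as soon as $\mu\lesssim G/(Ln^{3/4})$. This restriction does not involve the dimension. Theorem 5 of [13] states a bound with no restriction on $\mu$. Its proof uses the general bound for the pair (5.1), and we do not recover that claim.

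## 6 Future Work

It remains to determine the exact dependence of the stability of Zeroth-order SGDA on $\mu$. Proposition 3 shows that the general bound cannot ignore the defect of the pair (5.1). It does not show that the term $L\mu^2\eta T$ in Theorem 4 is sharp.

## References

[1] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[2] M. H. Alizadeh, M. Bianchi and R. Pini. On e-monotonicity and maximality of operators in Banach spaces. *Journal of Global Optimization*, 2024.

[3] R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[5] F. Farnia and A. Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. *ICML*, 2021.

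[6] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[7] K. Huang and S. Zhang. New first-order algorithms for stochastic variational inequalities. arXiv:2107.08341, 2021.

[8] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[9] Y. Lei, Z. Yang, T. Yang and Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. *ICML*, 2021.

[10] Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

[11] R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proceedings of Symposia in Pure Mathematics*, 18(1):241–250, 1970.

[12] S. Zeng and Y. Lei. Stochastic gradient methods: Bias, stability and generalization. *JMLR*, 27(6):1–55, 2026.

[13] S. Zeng, Y. Lei and Y. Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.

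## A Proof

### A.1 Proofs on General Stability Bounds

**Proof of Lemma 1.** Fix $z$, $x=(w,v)$ and $x'=(w',v')$. For a function $h$, write

$$
\square h=h(w,v)-h(w',v)+h(w',v')-h(w,v').
$$

Adding the tangent inequalities at $x$ and $x'$, first in $w$ and then in $v$, gives

$$
\langle w-w',\nabla_w\tilde f_1(x)-\nabla_w\tilde f_1(x')\rangle\ge\square\tilde f_1,\qquad
\langle v-v',\nabla_v\tilde f_2(x)-\nabla_v\tilde f_2(x')\rangle\le\square\tilde f_2 .
$$

Subtracting, we get $\langle x-x',M(x)-M(x')\rangle\ge\square(\tilde f_1-\tilde f_2)\ge-2\omega$. ∎

**Proof of Theorem 2.** We may assume $\delta<\infty$. Fix $t\le T$ and $i$, and drop these indices from $D,H,\beta,Q$. By the definition of the bias,

$$
\mathbb E_t[H]=\beta+\frac Qn+\frac1n\sum_{j\ne i}\big(M(x_t;z_j)-M(x_t^{(i)};z_j)\big). \tag{A.1}
$$

The last term has inner product at least $-\delta$ with $D$. Projection is nonexpansive, so $\|D_{t+1}^i\|\le\|D-\eta H\|$. Expand the square and apply Young's inequality, $-2\eta\langle D,p\rangle\le\frac1{2T}\|D\|^2+2\eta^2T\|p\|^2$, to $p=\beta$ and $p=Q/n$:

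$$
\begin{aligned}
\mathbb E_t\|D_{t+1}^i\|^2
&\le\|D\|^2+\eta^2\,\mathbb E_t\|H\|^2-2\eta\langle D,\beta\rangle-2\eta\langle D,Q/n\rangle+2\eta\delta\\
&\le\Big(1+\frac1T\Big)\|D\|^2+\eta^2\,\mathbb E_t\|H\|^2+2\eta^2T\Big(\|\beta\|^2+\frac{\|Q\|^2}{n^2}\Big)+2\eta\delta .
\end{aligned}
$$

Now apply $\overline{\mathbb E}$ and substitute (4.1), (4.3) and (4.2):

$$
\Delta_{t+1}\le\Big(1+\frac1T+A\eta^2+2\bar A\eta^2T\Big)\Delta_t+\frac{\epsilon^2}{4T}
\le\Big(1+\frac2T\Big)\Delta_t+\frac{\epsilon^2}{4T}.
$$

Since $\Delta_1=0$, every $t\le T+1$ satisfies

$$
\Delta_t\le\frac{\epsilon^2}{4T}\sum_{k=0}^{T-1}\Big(1+\frac2T\Big)^k\le\frac{e^2-1}{8}\,\epsilon^2\le\epsilon^2 .
$$

The bound passes to convex combinations because $\|\cdot\|^2$ is convex.

Finally, (1.2) gives $\sqrt{\bar A}\,\eta T\le1$. Hence $2\bar A\eta^2T\le2\sqrt{\bar A}\,\eta$, and (4.2) follows. When $\delta=0$, squaring (1.1) shows that $\epsilon^2\le\epsilon_0^2$. ∎

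### A.2 Proof on the Role of Monotonicity

**Proof of Proposition 3.** Let $T\ge2$, $\eta=(2T)^{-1/2}$, $q=1+\eta$ and $R=q^T$. Let $z$ be uniform on $\{-1,1\}$.

*Surrogates affine in each variable.* Take $\mathcal W=\mathcal V=[-R,R]$ and

$$
\tilde f_1=-w(v+z),\qquad \tilde f_2=v(w+z),\qquad g=M=-(v+z,\ w+z).
$$

Both surrogates are convex-concave, and the bias vanishes. Moreover,

$$
\|M(x;z)-M(x';z')\|^2\le2\|x-x'\|^2+4(z-z')^2,\qquad \|M\|\le\sqrt2\,(R+1).
$$

Since $\mathbb E(z_{i_t}-z_{i_t}^{(i)})^2=2/n$, condition (4.1) holds at every step with

$$
A=2,\qquad B=8/n,\qquad\bar A=\bar B=0,\qquad\widetilde G=3(R+1).
$$

Condition (1.2) holds with equality. For fixed $T$ and all sufficiently large $n$,

$$
\epsilon_0=\frac4{\sqrt n}+\frac{12(R+1)\eta T}{n}\le\frac5{\sqrt n}.
$$

By symmetry, $w_t=v_t=:y_t$. By induction, for $t\le T$ we have $y_{t+1}=qy_t+\eta z_{i_t}$ and $|y_{t+1}|\le q^t-1<R$, so the projection is inactive. The same holds on $S^{(i)}$. Hence, for $2\le t\le T+1$,

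$$
y_t-y_t^{(i)}=\eta\,(z_i-z_i')\sum_{k=1}^{t-1}q^{\,t-1-k}\,\mathbb I[i_k=i].
$$

Keeping only the term $k=1$ gives $\Delta_t\ge4\eta^2q^{2(t-2)}/n$. All these differences are nonnegative multiples of $z_i-z_i'$, so the averaged iterate has mean squared distance at least $\Delta_T/T^2$. Any stability parameter for any of the three outputs is therefore at least

$$
\frac{2\eta\,q^{T-2}}{T\sqrt n}.
$$

Since $q\ge2^\eta$, we have $q^{T-2}\ge2^{(T-2)/\sqrt{2T}}$, and so $2\eta q^{T-2}/T\to\infty$. Choose $T$ so that this quantity exceeds $5C$, and then take $n$ large.

*Smoothed surrogates.* Take $\mathcal W=\mathcal V=[-R,R]\times\{0\}\subset\mathbb R^2$ and $\mu_1=\mu_2=1$. With $w=(a,r)$ and $v=(c,s)$, let

$$
f(w,v;z)=2ac(1-8r^2)+\tfrac12(a^2-c^2)+\Lambda r^2+z(c-a).
$$

This function is concave in $v$. Its Hessian in $w$ is

$$
\begin{pmatrix}1&-32cr\\-32cr&2\Lambda-32ac\end{pmatrix},
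$$

which is positive semidefinite on $[-R-2,R+2]^4$ for large $\Lambda$. Thus $f$ is convex-concave on that box, and both smoothings (5.1) are convex-concave on $\mathcal X$.

For $\xi$ uniform on the unit disc, $\mathbb E\xi=0$, $\mathbb E[\xi_1\xi_2]=0$ and $\mathbb E[\xi_2^2]=1/4$. On $\mathcal X$ this gives

$$
M(x;z)=(a-2c-z,\ 0,\ c-2a-z,\ 0).
$$

When $a=c=y$, the field equals $-(y+z,0,y+z,0)$. With $g=M$, every run stays on this diagonal. The vectors $D,H,\beta,Q$ are then those of the first instance with zero coordinates inserted, so the same constants and the same lower bound apply. ∎

### A.3 Proofs on Applications

The moment estimates below follow the approach of [13, Lemma 21]. They use the Poincaré inequality on the sphere [8]: if $u$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and $\psi$ is $C^1$ near the sphere with $\mathbb E\psi(u)=0$, then

$$
\mathbb E[\psi(u)^2]\le\frac1{d-1}\,\mathbb E\|\nabla\psi(u)\|^2 .
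$$

**Proof of Theorem 4.** Let $\phi$ be $C^1$ near $\rho\mathbb B$. The divergence theorem gives $\mathbb E[\mathcal D_\rho\phi]=\mathbb E[\nabla\phi(\rho\xi)]$. The bias relative to (5.1) therefore vanishes, and we take $\bar A=\bar B=0$.

Split the second moment of $\mathcal D_\rho\phi$ into its squared mean and its variance. Bound the first by Jensen's inequality. Bound the second by independence of the directions and the Poincaré inequality for the odd function $\psi(u)=\phi(\rho u)-\phi(-\rho u)$. Since $d^2/(d-1)\le2d$, we obtain

$$
\mathbb E\|\mathcal D_\rho\phi\|^2\le\mathbb E\|\nabla\phi(\rho\xi)\|^2+\frac{2d}K\,\mathbb E\|\nabla\phi(\rho u)\|^2 .
$$

Apply this to $\phi=f(w+\cdot\,,v;z)-f(w'+\cdot\,,v';z)$, to $\phi=f(w+\cdot\,,v;z_j)$, and to their counterparts in $v$. Writing $\mathbb E_u$ for expectation over the directions, Assumption 1 gives

$$
\mathbb E_u\|g(x;z)-g(x';z)\|^2\le2\gamma L^2\|x-x'\|^2,\qquad
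\frac1n\sum_{j=1}^n\mathbb E_u\|g(x;z_j)\|^2\le2\gamma G_S^2 .
$$

Jensen's inequality also gives $\frac1n\sum_j\|M(x;z_j)\|^2\le2G_S^2$.

The pairs $(x_t,z_i)$ and $(x_t^{(i)},z_i')$ have the same distribution. Use $\|p-p'\|^2\le2\|p\|^2+2\|p'\|^2$ for $Q_t^i$, and for $H_t^i$ on the event $i_t=i$. This event has probability $1/n$ and is independent of the data and the current iterates. Off this event, both runs use the same example. Thus

$$
\overline{\mathbb E}\|H_t\|^2\le2\gamma L^2\Delta_t+\frac{8\gamma G^2}{n},\qquad
\overline{\mathbb E}\|Q_t\|^2\le8G^2 .
$$

It remains to bound the defect. Convexity-concavity, smoothness and $\mathbb E\xi=0$ give

$$
0\le\tilde f_1-f\le L\mu_1^2/2,\qquad0\le f-\tilde f_2\le L\mu_2^2/2 .
$$

Both surrogates are convex-concave, being averages of convex-concave functions. Lemma 1 with $\omega=L\mu^2/2$ yields $\delta\le L\mu^2$. Substituting these constants into Theorem 2 proves the claim. ∎
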